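# The sharp ANOVA order for lattice rules applied to polyhedral two-stage integrands with normal data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomly shifted lattice rules of almost maximal Zaremba index for the piecewise linear-quadratic integrands of two-stage stochastic mixed-integer programs in dimension $d\ge5$. The pieces are assumed to be polyhedra in general position relative to the coordinate subspaces. Smoothness arguments lead to the rate $O(n^{-1+\delta})$ for ANOVA terms up to order about $d/2$. We show that for normal data the exact limit is $(3d+2)/5$, or $3d/5+1$ for continuous integrands, and we determine the worst-case convergence exponent for every order. The lower bound holds for all smooth positive product densities with finite fourth moments. For the highest orders of discontinuous integrands it is worse than the Monte Carlo rate. Along sparse sequences of sample sizes, and for almost every rotation and mean of normal data, the rate $O(n^{-1+\delta})$ persists up to order $(2d+1)/3$.

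## 1 Introduction

The scenarios of a two-stage stochastic mixed-integer program are the nodes of a quadrature rule for the expected recourse. The integrand has kinks and jumps, so the standard theory of randomized Quasi-Monte Carlo (QMC) methods [15] does not apply to it. Leövey and Römisch [13], continuing [10,12], approach this difficulty through the ANOVA decomposition. Under a geometric condition on the polyhedral pieces they obtain mixed weak derivatives for the terms of order at most two. They indicate the extension to orders $k\le d/2-1$, and to $k\le d/2$ for linear recourse [13, Theorem 1, Remarks 3 and 4].

Their error bound [13, Theorem 2] has two parts. First, the sum $f^{(k)}$ of the terms of order at most $k$ is integrated by a good randomly shifted lattice rule with error $O(n^{-1+\delta})$, provided that it lies in a certain weighted Sobolev space. Second, the other terms are small if the effective dimension is at most $k$.

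The purpose of this paper is to find the largest $k$ for which $f^{(k)}$ is integrated at this rate. We put $\kappa=0$ if jumps are allowed and $\kappa=1$ for continuous integrands, and define

$$\alpha_k=\frac{3(d+\kappa)+2-2k}{3k}.\tag{1}$$

Let $d\ge5$, let the data be normal, and let the pieces satisfy a quantitative geometric condition. Our main result (Corollary 1) is that, for every sequence of lattice rules admitted in [13], the worst-case root mean square error for $f^{(k)}$ is $n^{-\min\{1,\alpha_k\}+o(1)}$. Thus the almost optimal rate holds exactly for $k\le(3(d+\kappa)+2)/5$.

The lower bound (Sect. 4) does not depend on normality. Each marginal density has a local maximum, at which the second derivative of its distribution function vanishes. The transformation to the unit cube therefore maps a hyperplane through this point to a surface with a flat point, and such a surface resonates with the lattice. For a given sequence of rules we also obtain single integrands for which the bound holds along a subsequence. The upper bound (Sect. 5) is proved by superposing plane waves. It does not need membership of $f^{(k)}$ in a weighted Sobolev space, which is an open hypothesis in [13, Sect. 7]. In Sect. 6 we show that higher orders are reached for almost all rotations and means if the sample sizes are sparse.

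The smoothing of ANOVA terms is due to Griebel, Kuo and Sloan [6,7]. For one smooth discontinuity surface satisfying monotonicity and growth conditions, He [8] proves that scrambled nets attain $O(n^{-1+\delta})$ for all terms but the last. This does not cover surfaces that meet in lower-dimensional faces. The need for about $d/2$ integrations to obtain mixed derivatives on the cube is discussed in [5, Appendix A.2]. Scrambled nets remain slightly better than Monte Carlo for discontinuous integrands [9], while the Fourier analysis of lattice rules in [14] treats axis-parallel jumps. That a lattice rule can be worse than Monte Carlo for suitably chosen square integrable functions is known [11].

Our methods borrow from lattice point problems. The effect of flat points is studied in [2,16], Fourier transforms of polyhedra are estimated in [3], and averaging over Euclidean motions by Plancherel's theorem is used in [1]. To our knowledge the exponents (1) and the resulting threshold are new.

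## 2 Two-stage integrands and the geometric condition

We consider the minimization of $\int f(x,\xi)\rho(\xi)\,d\xi$ over $x\in X$, where

$$f(x,\xi)=\langle c,x\rangle+\inf\{\langle q(\xi),y\rangle: Wy\le t(x,\xi),\ y\in\mathbb R^{m_1}\times\mathbb Z^{m_2}\},\tag{2}$$

$q$ is affine, and $t$ is affine in each argument. Throughout, $\xi\in\mathbb R^d$ with $d\ge5$, and we assume:

**(B1)** $\rho(\xi)=\prod_j\rho_j(\xi_j)$, where the $\rho_j$ are positive $C^\infty$ densities with finite fourth moments.

As in [13, (28)], we work with functions of $\xi$ that have, almost everywhere, the form

$$f=\sum_\nu p_\nu\mathbb 1_{\Xi_\nu}.\tag{3}$$

The sum is finite, the $\Xi_\nu$ are $d$-dimensional convex polyhedra with disjoint interiors, and the $p_\nu$ are polynomials of degree at most two. We take this form as a hypothesis.

For a face $F$, let $\pi_F$ be the orthogonal projection onto its direction space, that is, the linear space parallel to its affine hull. For $L\ge1$ our geometric condition is:

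**(B2)** $\|\pi_F\omega\|\ge\|\omega\|/L$ for each face $F$ of each $\Xi_\nu$ and each $\omega\in\mathbb R^d$ with at most $\dim F$ nonzero components.

Condition (B2) holds for some $L$ if and only if, for each proper face, a basis matrix of its normal space has no vanishing maximal minor. This asks more than that no face be parallel to a coordinate axis. It is implied by the condition on minors through which the geometric condition is verified in [13, Sect. 6]. It holds after almost every rotation, since a randomly rotated subspace almost surely meets a fixed subspace of complementary dimension only in $0$.

Let $\mathcal F_0(L)$ consist of the functions (3) that satisfy (B2) and have at most $L$ pieces, at most $L$ facets per piece, and polynomial coefficients bounded by $L$. Let $\mathcal F_1(L)$ consist of its continuous members, and put $\mathcal F_\kappa=\bigcup_L\mathcal F_\kappa(L)$. Increasing affine changes of the individual coordinates only change $L$. We therefore always normalize so that

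$$\rho_j(0)=1,\qquad \rho_j'(0)=0\qquad(j=1,\dots,d).\tag{4}$$

In the normal case this means $\rho_j(s)=\exp(-\pi s^2)$.

**Example 1** Let $\mathcal G$ be the open set of matrices $G$ whose rows $g_1,\dots,g_{d+1}$ positively span $\mathbb R^d$. For $x=(G,b)\in\mathcal G\times\mathbb R^{d+1}$ put

$$\ell_i(\xi)=\langle g_i,\xi\rangle+b_i,\qquad \theta=\max_i(-\ell_i),\qquad S_x=\{\xi:\theta(\xi)\le0\}.$$

The set $S_x$ is bounded, and it is a simplex if it has interior points. Our test functions are $f_{0,x}=\mathbb 1_{S_x}$ and $f_{1,x}=\max\{0,\min_i\ell_i\}$. We have

$$\begin{aligned}f_{0,x}&=\max\{1,\theta\}-\min\{y_1: y_1\ge-\ell_i\ \text{for all } i,\ \ y_2\le y_1\le2y_2,\ \ y_2\in\mathbb Z\},\\ f_{1,x}&=\max\{0,\theta\}-\theta,\end{aligned}\tag{5}$$

because the constraints involving $y_2$ say that $y_1\in\{0\}\cup[1,\infty)$. All four functions on the right are of the form (2), with deterministic costs, an integer matrix $W$, and a second stage that is solvable for every $\xi$. Three of them come from linear programs.

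**Lemma 1** *There is an open dense set $\mathcal G_0\subset\mathcal G$ such that, for $x\in\mathcal G_0\times\mathbb R^{d+1}$, the function $f_{\kappa,x}$ and the two functions representing it in (5) belong to $\mathcal F_\kappa(L)$, with $L$ locally bounded in $x$.*

**Proof** All these functions are affine on each open cell of the arrangement of the hyperplanes $\ell_i=\ell_j$, $\ell_i=0$ and $\ell_i=-1$. Put $g_0=0$. The normal space of a face has a basis consisting of differences $g_i-g_j$. By linear independence, the corresponding pairs form a forest on $\{0,\dots,d+1\}$ with at most $d$ edges.

The differences along the edges of a forest can be prescribed arbitrarily. Hence each maximal minor of their matrix is a nonzero polynomial in $G$. Let $\mathcal G_0$ be the set on which none of these polynomials vanishes. On $\mathcal G_0$ the finitely many possible normal spaces depend continuously on $G$, so (B2) holds locally uniformly. □

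**Remark 1** The integer variable in (5) is unbounded, whereas [13, (A2)] asks for finitely many integer decisions. This cannot be avoided if one wants a jump together with solvability on all of $\mathbb R^d$. Indeed, for fixed $x$, the nonempty sets of $\xi$ on which the individual integer decisions are feasible are polyhedra with a common recession cone. Finitely many of them cover $\mathbb R^d$ only if this cone is $\mathbb R^d$. In that case $f(x,\cdot)$ is a minimum of finitely many continuous functions. Our examples for $\kappa=1$ have no integer variables.

## 3 ANOVA decomposition and randomly shifted lattice rules

Let $\phi_j$ be the distribution function of $\rho_j$, and put $\phi(\xi)=(\phi_j(\xi_j))_j$ and $e(t)=\exp(2\pi it)$. The rule with generating vector $\mathbf z\in\mathbb Z^d$ and uniform random shift $\Delta\in[0,1]^d$ is

$$Q_n(f)=\frac1n\sum_{j=1}^nf\big(\phi^{-1}(\{j\mathbf z/n+\Delta\})\big).$$

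Its dual lattice is $\Lambda=\{h\in\mathbb Z^d:\langle h,\mathbf z\rangle\equiv0\bmod n\}$. For $f\in\mathcal L_{2,\rho}$, its root mean square error $E_n(f)$ satisfies (see [11])

$$E_n(f)^2=\sum_{0\ne h\in\Lambda}|c_h(f)|^2,\qquad c_h(f)=\int f(\xi)\,e(-\langle h,\phi(\xi)\rangle)\rho(\xi)\,d\xi.\tag{6}$$

In particular, $E_n$ is a seminorm and $E_n(f)\le\|f\|_{2,\rho}$.

For $u\subseteq\{1,\dots,d\}$, let $P_{-u}$ integrate out the variables outside $u$ with respect to their densities. The ANOVA terms and the ANOVA approximation of order $k$ are

$$f_u=\sum_{v\subseteq u}(-1)^{|u|-|v|}P_{-v}f,\qquad f^{(k)}=\sum_{|u|\le k}f_u.$$

The projection $P_{-u}$ keeps the coefficients $c_h$ with $h$ supported in $u$ and annihilates the others. Hence $f^{(k)}$ keeps exactly the coefficients for which $h$ has at most $k$ nonzero components. For every such $h\in\Lambda\setminus\{0\}$,

$$|c_h(f)|\le E_n(f^{(k)})\le\sum_{|u|=k}E_n(P_{-u}f).\tag{7}$$

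We write $\Lambda_u\subseteq\mathbb Z^{|u|}$ for the lattice of dual vectors supported in $u$.

The Zaremba index is $Z=\min_{0\ne h\in\Lambda}\prod_j\max\{1,|h_j|\}\le n$. We consider one rule for each $n$ in an infinite set $\mathcal N\subseteq\mathbb N$, subject to:

**(B3)** $Z=n^{1-o(1)}$ as $n\to\infty$ in $\mathcal N$.

The rules of [13] satisfy (B3). By [13, (52)], they have $E_n(f)\le C(\delta)n^{-1+\delta}\|f\|$ for all $\delta>0$, with a weighted first order mixed Sobolev norm. Fix $\chi_j\in C_0^\infty(\mathbb R)$ with $\int\chi_j\rho_j=1$. For $0\ne h\in\Lambda$, the function $f=\prod_j\chi_j(\xi_j)e(h_j\phi_j(\xi_j))$ has $E_n(f)\ge c_h(f)=1$, while its norm is $O(\prod_j\max\{1,|h_j|\})$.

We use $\lesssim$ and $\asymp$ for inequalities up to constant factors, and $\hat g(\omega)=\int g(\xi)e(-\langle\omega,\xi\rangle)\,d\xi$.

## 4 Lower error bounds

Fix $2\le k\le d$ and put $r=d-k+1$. We use two parameter sets in Example 1:

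$$X_k=\mathcal G\times\{0\}^r\times(0,\infty)^k,\qquad X_+=\mathcal G\times(0,\infty)^{d+1}.$$

For $x\in X_k$ the origin lies in the relative interior of a $(k-1)$-dimensional face of $S_x$. The set $X_+$ describes all simplices having the origin as an interior point.

**Proposition 1** *Assume (B1) and (B3), and let $\kappa\in\{0,1\}$. For every nonempty relatively open set $\mathcal O\subset X_k$,*

$$\sup_{x\in\mathcal O}E_n(f_{\kappa,x}^{(k)})\ge n^{-\alpha_k-o(1)}.$$

*For nonempty open sets $\mathcal O\subset X_+$ the same holds with $\alpha_k+\frac1{6k}$ in place of $\alpha_k$.*

**Proof** Put $\gamma=1/3$ in the first case and $\gamma=1/2$ in the second. Write $\xi'=(\xi_1,\dots,\xi_{k-1})$. Constants in this proof are independent of $n$.

*Step 1: a base point.* Choose $(G,b^0)\in\mathcal O$ and a point $p\in\mathbb R^d$ with $p'=0$ at which exactly $r$ of the $\ell_i$ vanish and the others are positive. In the first case take $p=0$. In the second case take a vertex of the $r$-dimensional polytope $S_{(G,b^0)}\cap\{\xi'=0\}$. Such a vertex has the required property for generic $(G,b^0)$. After renumbering, the vanishing functions are $\ell_1,\dots,\ell_r$.

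By avoiding finitely many further algebraic hypersurfaces, we may assume that $(\xi',\ell_1,\dots,\ell_r)$ are affine coordinates on $\mathbb R^d$, and that in the identity

$$\xi_k=p_k+\sum_{i\le r}w_i\ell_i(\xi)-\langle v^0,\xi'\rangle$$

the vector $v^0$ and the numbers $w_1,\dots,w_r$ and $w_{r+1}:=w_1+\dots+w_r$ are nonzero.

*Step 2: averaging out the other facets.* Let the offsets $b_i$, $i>r$, be independent random variables with smooth densities supported close to $b_i^0$. Let $\bar f$ be the resulting mean of $f_{\kappa,(G,b)}$. The function

$$\Psi(\xi,t)=\operatorname{Prob}\{\ell_i(\xi)\ge t\text{ for all }i>r\}$$

is smooth, and $\Psi(p,0)=1$. For $\kappa=0$ and $\kappa=1$, respectively, $\bar f(\xi)$ equals

$$\mathbb 1_{\{\ell_1,\dots,\ell_r\ge0\}}(\xi)\,\Psi(\xi,0)\qquad\text{and}\qquad\int_0^\infty\mathbb 1_{\{\ell_1,\dots,\ell_r\ge t\}}(\xi)\,\Psi(\xi,t)\,dt.$$

Let $\sigma_v$ be the shear that adds $\langle v-v^0,\xi'\rangle$ to $\xi_k$. Composition with $\sigma_v$ changes $G$ but not $b$. Hence, for $v$ in a small closed ball $V$ around $v^0$, the function $\bar f\circ\sigma_v$ is a mean of functions $f_{\kappa,x}$ with $x\in\mathcal O$. For a dual vector $h=(h',H,0,\dots,0)$ with $H>0$ in position $k$, (7) gives

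$$\sup_{x\in\mathcal O}E_n(f_{\kappa,x}^{(k)})\ge\sup_{v\in V}|J(v)|,\qquad J(v)=c_h(\bar f\circ\sigma_v).\tag{8}$$

We substitute $\eta_i=\ell_i(\sigma_v\xi)-t$ for $i\le r$. Here $t=0$ if $\kappa=0$, and $t=\eta_{r+1}$ if $\kappa=1$. Then

$$J(v)=\int_{\mathbb R^{k-1}}\int_{\mathbb R_+^{r+\kappa}}a(\xi',\eta,v)\,e\Big(-\sum_{j<k}h_j\phi_j(\xi_j)-H\phi_k\big(p_k+\langle w,\eta\rangle-\langle v,\xi'\rangle\big)\Big)\,d\eta\,d\xi'.$$

The amplitude $a$ is the product of $\Psi$, $\rho$ and a constant Jacobian. It is smooth, it vanishes outside a fixed bounded part of the domain of integration, and $a(0,0,v^0)>0$.

The derivative of the phase with respect to $\eta_i$ is $-Hw_i\rho_k(\cdot)$, which does not vanish. Integrating by parts $d+3$ times in each $\eta_i$ in turn, we obtain, uniformly in $v\in V$,

$$J(v)=H^{-r-\kappa}\int a_H(\xi',v)\,e(-\Theta(\xi',v))\,d\xi'+O(H^{-d-3}),\tag{9}$$

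$$\Theta(\xi',v)=\sum_{j<k}h_j\phi_j(\xi_j)+H\phi_k(p_k-\langle v,\xi'\rangle).$$

Here $a_H$ is a polynomial in $1/H$ whose coefficients are smooth and compactly supported in $\xi'$. With $\varrho=\rho_k(p_k)$, its constant term at $(0,v^0)$ is

$$a_*=a(0,0,v^0)\prod_{i\le r+\kappa}\big(2\pi\sqrt{-1}\,w_i\varrho\big)^{-1}\ne0.$$

*Step 3: a dual vector.* Let $u=\{1,\dots,k\}$, and let $\lambda_1\le\dots\le\lambda_k$ be the successive minima of $\Lambda_u$ in the maximum norm. We have $\lambda_1\ge Z^{1/k}$. Minkowski's second theorem [4, Chapter VIII] gives $\lambda_1\cdots\lambda_k\le\det\Lambda_u\le n$. Thus $\lambda_k=n^{1/k+o(1)}$ by (B3).

Every point of $\mathbb R^k$ is within distance $k\lambda_k$ of $\Lambda_u$. Choose $(h',H)\in\Lambda_u$ nearest to $\lambda_k(\log n)(\varrho v^0,1)$. Then

$$H=n^{1/k+o(1)},\qquad v_n:=h'/(\varrho H)\to v^0.$$

*Step 4: rescaling.* Let $M_n$ be the symmetric matrix that acts as $H^{-\gamma}$ on $\mathbb Rv_n$ and as $H^{-1/3}$ on $v_n^\perp$. Put

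$$\xi'=M_ny,\qquad v=v(\zeta)=v_n+H^{-1}M_n^{-1}\zeta,\qquad \tau=\langle v_n,\xi'\rangle=H^{-\gamma}\langle v_n,y\rangle.$$

For bounded $\zeta$ we have $v(\zeta)\to v^0$ uniformly. Since $\langle v,\xi'\rangle=\tau+\langle\zeta,y\rangle/H$ and $\langle h',\xi'\rangle=\varrho H\tau$, the phase $\Theta$ equals $q_n(y)+\vartheta_n(y,\zeta)$ up to a term independent of $(y,\zeta)$, where

$$\begin{aligned}q_n&=\sum_{j<k}h_j\big(\phi_j(\xi_j)-\phi_j(0)-\xi_j\big)+H\big(\phi_k(p_k-\tau)-\phi_k(p_k)+\varrho\tau\big),\\ \vartheta_n&=H\big(\phi_k(p_k-\tau-\langle\zeta,y\rangle/H)-\phi_k(p_k-\tau)\big).\end{aligned}$$

By (4), the Taylor expansion of each bracket in the sum starts at order three or higher. That of the last bracket in $q_n$ starts at order two or higher, and at order three or higher if $p=0$. Both $H^{1/3}M_n$ and $h'/H$ converge. Hence $q_n$ converges pointwise to a real polynomial $q_\infty$. Moreover, $\vartheta_n\to-\varrho\langle\zeta,y\rangle$.

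For $\chi\in C_0^\infty(\mathbb R^{k-1})$ and large $n$, define

$$K_n(y)=\int\chi(\zeta)\,a_H(M_ny,v(\zeta))\,e(-\vartheta_n(y,\zeta))\,d\zeta.$$

Then $K_n(y)\to a_*\hat\chi(-\varrho y)$. On the support of the integrand we have $\|y\|\lesssim H^{1/2}$, and the arguments of $\phi_k$ are bounded. The derivative of $\vartheta_n$ with respect to $\zeta$ in the direction $y/\|y\|$ is $-\|y\|\rho_k(\cdot)$. Its higher derivatives are $O(\|y\|)$, and the $\zeta$-derivatives of the amplitude are bounded. Integration by parts therefore gives $|K_n(y)|\lesssim(1+\|y\|)^{-k}$.

By (9) and dominated convergence,

$$\frac{H^{r+\kappa}}{\det M_n}\Big|\int\chi(\zeta)J(v(\zeta))\,d\zeta\Big|\longrightarrow|a_*|\,\Big|\int e(-q_\infty(y))\,\hat\chi(-\varrho y)\,dy\Big|.$$

The function $e(-q_\infty)$ is a nonzero tempered distribution, and so is its Fourier transform. We can thus fix $\chi$ so that the limit is positive. It follows that

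$$\sup_V|J|\gtrsim H^{-r-\kappa-(k-2)/3-\gamma}=H^{-k\alpha_k-(\gamma-1/3)}.$$

Together with (8) and Step 3, this proves both assertions. □

We now pass to integrands that do not depend on $n$.

**Theorem 1** *Assume (B1) and (B3), and let $2\le k\le d$ and $\kappa\in\{0,1\}$.*

*(a) For all $x$ in a residual subset of $X_k$, the function $f=f_{\kappa,x}$ belongs to $\mathcal F_\kappa$ and*

$$\limsup_{n\in\mathcal N}\,n^{\alpha_k+\delta}E_n(f^{(k)})=\infty\quad\text{for every }\delta>0.\tag{10}$$

*(b) The same holds on a residual subset of $X_+$, with $\alpha_k+\frac1{6k}$ in place of $\alpha_k$.*

*(c) There is a two-stage program with a single first-stage decision, deterministic costs and an everywhere solvable second stage whose integrand belongs to $\mathcal F_\kappa$ and satisfies (10). For $\kappa=1$ it is a linear program.*

**Proof** The map $x\mapsto f_{\kappa,x}\in\mathcal L_{2,\rho}$ is continuous by dominated convergence. Hence, for each $m\in\mathbb N$, the set

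$$\{x\in X_k:E_n(f_{\kappa,x}^{(k)})\le m\,n^{-\alpha_k-1/m}\text{ for all }n\in\mathcal N\}$$

is closed. By Proposition 1 it has no interior points. Removing these sets, and the points with $G\notin\mathcal G_0$, proves (a). Part (b) follows in the same way.

By Baire's theorem the set in (a) is nonempty. For $x$ in this set, the triangle inequality shows that at least one of the two functions representing $f_{\kappa,x}$ in (5) satisfies (10). This proves (c). □

**Remark 2** If $5k>3(d+\kappa)+2$, then $\alpha_k\le1-\frac1{3k}$, and so $\alpha_k+\frac1{6k}<1$. By (b), the rate $O(n^{-1+\delta})$ then fails for a topologically generic simplex containing the origin. The failure thus does not require a face to pass through the mode.

For $k=d$ we have $f^{(k)}=f$, and $E_n(f)$ in (c) is the error of the optimal value. Here $\alpha_d=\frac13+\frac{2+3\kappa}{3d}$. This is below the Monte Carlo exponent $1/2$ for $d\ge5$ in the mixed-integer case, and for $d\ge11$ in the linear case.

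## 5 Matching upper bounds in the normal case

From now on $\rho_j(s)=\exp(-\pi s^2)$. Implied constants in this section depend only on $d$ and $L$, and $c$ denotes exponents depending only on $d$. We first estimate the error for plane waves, beginning with the coefficients

$$\Gamma(h,\omega)=\int_0^1e\big(\omega\phi_1^{-1}(t)-ht\big)\,dt\qquad(h\in\mathbb Z,\ \omega\in\mathbb R).$$

We use van der Corput's lemma [17, Chapter VIII, Proposition 2]. It states that if $\psi$ is real and smooth and $|\psi^{(j)}|\ge\lambda$ on an interval, with $\psi'$ monotone when $j=1$, then the integral of $e(\psi)$ over that interval has modulus at most $C_j\lambda^{-1/j}$.

**Lemma 2** *Let $\Omega=\max\{1,|\omega|\}$ and $D=\max\{\Omega^{1/3},|h-\omega|\}$. Then*

$$|\Gamma(h,\omega)|\lesssim m(\Omega,D):=\Omega^{1/2}\max\{\Omega,D\}^{-3/4}D^{-1/4}.$$

**Proof** By conjugation we may assume $\omega\ge0$. With $s=\phi_1^{-1}(t)$, the phase $\psi(t)=\omega s-ht$ satisfies

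$$\psi'=\omega\exp(\pi s^2)-h,\qquad\psi''=2\pi\omega s\exp(2\pi s^2),\qquad\psi'''\ge2\pi\omega.$$

Together with $|\Gamma|\le1$, this gives $|\Gamma|\lesssim\Omega^{-1/3}$, which is the claim if $D=\Omega^{1/3}$.

Now let $D=|h-\omega|$. Since $D^3\ge\Omega$, we have $1/D\le m(\Omega,D)$. The derivative $\psi'$ is monotone on each half of $(0,1)$. If $h<\omega$, then $\psi'\ge D$ and we are done.

If $h>\omega$, the set where $\omega\exp(\pi s^2)\le(h+\omega)/2$ has $|\psi'|\ge D/2$ and contributes $O(1/D)$. The rest is empty if $\omega=0$. Otherwise it consists of two intervals, on which

$$\pi s^2\ge\log\frac{h+\omega}{2\omega}\ge\frac D{h+\omega},\qquad\text{so that}\qquad|\psi''|\gtrsim\omega^{-1}(h+\omega)^{3/2}D^{1/2}.$$

Since $h+\omega\ge\max\{\Omega,D\}$, these intervals contribute $O(m(\Omega,D))$. □

Fix $u$ with $|u|=k$, and identify it with $\{1,\dots,k\}$. If $D_j\ge1$, then every axis-parallel box $\mathcal B$ with sides $O(D_j)$ satisfies

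$$\#(\Lambda_u\cap\mathcal B)\lesssim1+Z^{-1}\prod_jD_j.\tag{11}$$

To see this, choose $1\le D_j'\le D_j$ with $\prod D_j'=\min\{Z,\prod D_j\}$, and cover $\mathcal B$ by half-open boxes with sides $D_j'$. Each contains at most one point of $\Lambda_u$, by the definition of $Z$.

By (6), the error for the plane wave $e(\langle\omega,\xi^u\rangle)$ is

$$\mathcal E(\omega)=\Big(\sum_{0\ne h\in\Lambda_u}\prod_j|\Gamma(h_j,\omega_j)|^2\Big)^{1/2}\le1.$$

The next lemma shows that resonances occupy only a small part of every ray.

**Lemma 3** *Let $\beta=\max\{\frac12,\frac23-\frac2{3k}\}$. For $R\ge1$ and $\|\omega\|\le R$,*

$$\int_1^2\mathcal E(\lambda\omega)\,d\lambda\lesssim Z^{-1}\min\{R^k,Z\}^\beta\log^k(2RZ).$$

**Proof** Put $\Omega_j=\max\{1,|\omega_j|\}$, and let $\mathbf D=(D_j)$ range over $D_j\in\{2^i\Omega_j^{1/3}:i\in\mathbb N_0\}$. Let $N(\lambda,\mathbf D)$ count the nonzero $h\in\Lambda_u$ with $|h_j-\lambda\omega_j|\le D_j$ for all $j$. We assign to each $h$ the smallest such $\mathbf D$ and apply Lemma 2. The integral is then at most a constant times the sum of the quantities

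$$S(\mathbf D)=\prod_jm(\Omega_j,D_j)\int_1^2N(\lambda,\mathbf D)^{1/2}\,d\lambda.$$

Write $\Pi=\prod\Omega_j\le R^k$, $V=\prod D_j$ and $U=\prod\max\{\Omega_j,D_j\}\ge\max\{\Pi,V\}$.

*Case (i): $V\ge Z$.* By (11), $N\lesssim V/Z$. Therefore

$$S(\mathbf D)\lesssim\Pi^{1/2}U^{-3/4}V^{1/4}Z^{-1/2}\le\Big(\frac\Pi{UZ}\Big)^{1/2}\le Z^{-1}\min\{\Pi,Z\}^{1/2}.\tag{12}$$

*Case (ii): $V<Z$.* Now $N\lesssim1$. We may assume $S(\mathbf D)\ne0$, which forces $Z\le3^kU$. By continuity there is $\tau\in(0,1]$ such that the numbers $B_j=\max\{D_j,\tau\Omega_j\}$ satisfy

$$\prod_jB_j=\min\{Z,U\}\asymp Z.$$

While $\lambda$ runs through an interval of length $\tau$, the counted points stay in a box with sides $O(B_j)$. By (11), only $O(1/\tau)$ points are counted on all of $[1,2]$.

Put $Y_j=B_j/D_j\ge1$. If $Y_j>1$, then $\Omega_j=|\omega_j|$, and each point is counted on a set of $\lambda$ of measure at most $2D_j/\Omega_j=2\tau/Y_j$. Consequently,

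$$\int_1^2N^{1/2}\,d\lambda\lesssim\min_jY_j^{-1}\le\prod_jY_j^{-1/k}.$$

With $A_j=\min\{B_j,\Omega_j\}$ we have

$$B_j\,m(\Omega_j,D_j)\le A_j^{1/2}Y_j^{1/4},\qquad Y_j\le A_j^{2/3}.$$

Indeed, if $D_j\ge\Omega_j$, then $Y_j=1$, $A_j=\Omega_j$ and $B_jm(\Omega_j,D_j)=\Omega_j^{1/2}$. If $D_j<\Omega_j$, then $A_j=B_j\le\Omega_j$, $m(\Omega_j,D_j)=(\Omega_jD_j)^{-1/4}$ and $D_j\ge B_j^{1/3}$, which gives both inequalities. It follows that

$$Z\,S(\mathbf D)\lesssim\prod_jA_j^{1/2}Y_j^{1/4-1/k}\le\prod_jA_j^\beta\le\min\{\Pi,Z\}^\beta.$$

There are $O(\log^k(2RZ))$ vectors $\mathbf D$ with $\max D_j\le\Pi Z$, so their sum obeys the asserted bound. For $i\ge0$, there are $O((i+\log(2RZ))^k)$ vectors with $2^i\Pi Z<\max D_j\le2^{i+1}\Pi Z$. These belong to case (i), and the middle bound in (12) gives $S(\mathbf D)\lesssim2^{-i/2}/Z$. Summing over $i$ completes the proof. □

Next we expand the projections in plane waves. Fix $\chi\in C_0^\infty(\mathbb R^k)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. For $K\ge1$ put

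$$g(\xi^u)=\chi(\xi^u/K)\,P_{-u}f(\xi^u),\qquad s=d+\kappa-k.\tag{13}$$

**Lemma 4** *If $f\in\mathcal F_\kappa(L)$, then*

$$|\hat g(\omega)|\lesssim K^c(1+\|\omega\|)^{-s}M(\omega).$$

*Here $M$ is a sum of $O(1)$ functions $\prod_{i=1}^k(1+|(A\omega)_i|)^{-1}$, with $(k,k)$-matrices $A$ satisfying $\|\omega\|/L\le\|A\omega\|\le\|\omega\|$ for all $\omega$.*

**Proof** We iterate the divergence theorem, as is customary for polyhedra (cf. [3]). Regard $\omega$ as a vector in $\mathbb R^d$ supported in $u$. For a face $F$ and a Schwartz function $\psi$, let $I_F(\psi)=\int_F\psi(\xi)e(-\langle\omega,\xi\rangle)$. If $\pi_F\omega\ne0$ and $v=\pi_F\omega/\|\pi_F\omega\|$, then

$$2\pi i\|\pi_F\omega\|\,I_F(\psi)=I_F(\partial_v\psi)-\sum_{F'}\langle v,n_{F'}\rangle I_{F'}(\psi).\tag{14}$$

The sum is over the facets of $F$, with outer unit normals $n_{F'}$ in the direction space of $F$. In the following bounds we suppress a Schwartz seminorm of $\psi$ whose order depends only on $d$.

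We claim that $|I_F(\psi)|$ is bounded by a constant times a sum of $O(1)$ products $\prod_i(1+|\langle b_i,\omega\rangle|)^{-1}$, where each $(b_i)$ is an orthonormal basis of the direction space of $F$ that is independent of $\omega$. This is clear if $\|\pi_F\omega\|\le1$, and in particular for vertices. Otherwise we apply (14) $j=\dim F$ times. The remaining integral over $F$ contributes $O(\|\pi_F\omega\|^{-j})$, which is dominated by the product for any fixed basis. Each facet term carries at least one factor $\|\pi_F\omega\|^{-1}\lesssim(1+|\langle n_{F'},\omega\rangle|)^{-1}$. The claim follows by induction on $j$, on extending the bases for $F'$ by $n_{F'}$.

For $\dim F=k$, each product has the form stated in the lemma, with $\|A\omega\|=\|\pi_F\omega\|\ge\|\omega\|/L$ by (B2). For $\dim F>k$, (B2) again gives $\|\pi_F\omega\|\asymp\|\omega\|$. The same induction step then yields

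$$|I_F(\psi)|\lesssim(1+\|\omega\|)^{k-\dim F}M(\omega),$$

where we include the identity among the matrices $A$ to cover the remaining integral over $F$.

Now take $F=\Xi_\nu$ and $\psi_\nu=p_\nu\,\chi(\xi^u/K)\prod_{j\notin u}\rho_j(\xi_j)$, whose seminorms are $O(K^c)$. Since $\hat g(\omega)=\sum_\nu I_{\Xi_\nu}(\psi_\nu)$, this proves the case $\kappa=0$. If $f$ is continuous, it is locally Lipschitz, and $2\pi i\omega_j\hat g(\omega)=\sum_\nu I_{\Xi_\nu}(\partial_j\psi_\nu)$ for $j\in u$. This gives the additional factor for $\kappa=1$. □

The function $M$ is nonincreasing along rays. For $R\ge1$, the substitution $\omega\mapsto A\omega$ in each summand gives

$$\int_{\|\omega\|\le R}M\,d\omega\lesssim\log^k(2R),\qquad\int_{\|\omega\|>R}M^2\,d\omega\lesssim R^{-1}.\tag{15}$$

**Theorem 2** *Let $d\ge5$, let $\rho$ be a product of normal densities, and let $1\le k\le d$ and $\kappa\in\{0,1\}$. Every randomly shifted rank-one lattice rule satisfies*

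$$\sup_{f\in\mathcal F_\kappa(L)}E_n(f^{(k)})\lesssim Z^{-\min\{1,\alpha_k\}}\log^c(3Z).\tag{16}$$

**Proof** By (7) it suffices to treat $P_{-u}f$ with $|u|=k$. Take $K=\log(3Z)$ in (13). Since $|P_{-u}f|\lesssim1+\|\xi^u\|^2$, we have $\|P_{-u}f-g\|_{2,\rho}\lesssim1/Z$. By Plancherel's theorem, (15) and $\rho_j\le1$, the part of $g$ with frequencies $\|\omega\|>Z^2$ has $\mathcal L_{2,\rho}$-norm $O(K^c/Z)$.

By Minkowski's integral inequality and Lemma 4, the error for the remaining part is at most

$$\int_{\|\omega\|\le Z^2}|\hat g|\,\mathcal E\,d\omega\lesssim K^c\sum_RR^{-s}\int_{\|\omega\|\le R}M\mathcal E\,d\omega,$$

where $R$ runs through the powers of two in $[1,2Z^2]$. For each $\lambda\in[1,2]$, a dilation and the monotonicity of $M$ give

$$\int_{\|\omega\|\le R}M\mathcal E\,d\omega\le2^k\int_{\|\omega\|\le R}M(\omega)\mathcal E(\lambda\omega)\,d\omega.$$

We average over $\lambda$ and use Lemma 3 and (15). After enlarging $c$ we obtain

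$$E_n(P_{-u}f)\lesssim K^cZ^{-1}\sup_{R\ge1}R^{-s}\min\{R^k,Z\}^\beta=K^cZ^{-\min\{1,\,1-\beta+s/k\}}.$$

For $k\ge4$ we have $1-\beta+s/k=\alpha_k$. For $k\le3$ we have $\beta=1/2$ and $s\ge2$, so the minimum equals $1$. □

**Corollary 1** *Under the assumptions of Theorem 2, let (B3) hold and let $L$ be sufficiently large. Then*

$$\sup_{f\in\mathcal F_\kappa(L)}E_n(f^{(k)})=n^{-\min\{1,\alpha_k\}+o(1)}.$$

*Moreover, $E_n(f^{(k)})=O(n^{-1+\delta})$ holds for every $f\in\mathcal F_\kappa$ and every $\delta>0$ if and only if $k\le(3(d+\kappa)+2)/5$.*

**Proof** The upper bounds follow from Theorem 2. If $\alpha_k<1$, the lower bound follows from Proposition 1, applied to a set $\mathcal O$ on which the constant $L$ of Lemma 1 is bounded. If $\alpha_k\ge1$, take $f(\xi)=\xi_1$ and $h=(n,0,\dots,0)\in\Lambda$. Integration by parts gives

$$|c_h(f)|\ge\Big|\int_0^1\phi_1^{-1}(t)\sin(2\pi nt)\,dt\Big|=\int_0^1\frac{1-\cos(2\pi nt)}{2\pi n\,\rho_1(\phi_1^{-1}(t))}\,dt\ge\frac1{2\pi n}.$$

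Necessity in the last assertion follows from Theorem 1. □

**Remark 3** The upper bound can be made uniform in the first-stage decision when that decision only translates the facets. Suppose that $f(x,\cdot)\in\mathcal F_\kappa(L)$ for all $x\in X$, that all facet normals lie in one finite set, and that $k<d+\kappa$. Then only finitely many matrices $A$ occur in Lemma 4, so one majorant $M$ serves for all $x$. Since $s\ge1$, the function $(1+\|\omega\|)^{-s}M$ is integrable, with integral $O(1/Z)$ over $\|\omega\|>Z^2$. The part removed by the cutoff in (13) also has a majorant independent of $x$.

For the continuous versions of the projections, we may therefore take the supremum over $x$ before applying Minkowski's inequality. As $f^{(k)}$ is a linear combination of the $P_{-u}f$ with $|u|\le k$, the supremum over $x$ of its quadrature error is dominated by a random variable whose root mean square obeys (16). The constant now also depends on the number of normals.

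## 6 Almost sure rates in the normal case

The residual sets in Theorem 1 need not have positive measure. We therefore add a statement in the measure-theoretic sense of [13, Theorem 3]. Put

$$\alpha_k^*=\frac{2(d+\kappa)+1-k}{2k}.$$

**Theorem 3** *Let $\rho$ be the standard normal density, let $1\le k\le d$, and let $f$ have the form (3) and be continuous if $\kappa=1$. Assume (B3) and $\sum_{n\in\mathcal N}n^{-\delta}<\infty$ for all $\delta>0$. For almost every $(Q,\mu)\in O(d)\times\mathbb R^d$, with respect to Haar and Lebesgue measure, the motion $\sigma(\xi)=Q\xi+\mu$ satisfies*

$$E_n\big((f\circ\sigma)^{(k)}\big)=O\big(n^{-\min\{1,\alpha_k^*\}+\delta}\big)\quad\text{for all }\delta>0.$$

*In particular, the rate is $O(n^{-1+\delta})$ for $k\le(2(d+\kappa)+1)/3$.*

**Proof** A scalar dilation reduces to the normalization (4). Put $a=\min\{1,\alpha_k^*\}>1/2$, and fix $u$ with $|u|=k$. For almost every $\sigma$ we have $f\circ\sigma\in\mathcal F_\kappa$. Fix such a $\sigma$, and define $g$ by (13) for $f\circ\sigma$, with $K=\log(3Z)$.

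For $S\in O(k)$ and $y\in\mathbb R^k$, let $\tau$ be the motion that sends $\xi^u$ to $S(\xi^u+y)$ and fixes the other coordinates. Composition with $\tau$ commutes with $P_{-u}$. For $\|y\|\le1$, the functions $P_{-u}(f\circ\sigma\circ\tau)$ and $g\circ\tau$ therefore differ by $O(1/Z)$ in $\mathcal L_{2,\rho}$. Moreover,

$$c_h(g\circ\tau)=\int\hat g(S\omega)\prod_j\Gamma(h_j,\omega_j)\,e(\langle\omega,y\rangle)\,d\omega.$$

By (15) and monotonicity along rays, the mean of $M^2$ over the sphere of radius $R$ is $O((1+R)^{-k-1})$. We have $2s+k+1=2k\alpha_k^*$. Plancherel's theorem in $y$ and Lemma 4 thus give

$$\iint|c_h(g\circ\tau)|^2\,dy\,dS\lesssim K^c\prod_j\int\max\{1,|\omega|\}^{-2a}|\Gamma(h_j,\omega)|^2\,d\omega.$$

Put $\bar h_j=\max\{1,|h_j|\}$. The $j$th integral is $O(\bar h_j^{-2a}\log(2\bar h_j))$. Indeed, on $|\omega|\le\bar h_j/2$, Lemma 2 gives $|\Gamma|^2\lesssim\max\{1,|\omega|\}/\bar h_j^2$, and on the complement we use $\int|\Gamma|^2\,d\omega=\int\rho_1^2\le1$.

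Applying (11) to dyadic boxes shows that $\sum_{0\ne h\in\Lambda_u}\prod_j\bar h_j^{-b}=O(Z^{-b}\log^k(2Z))$ for every $b>1$. Hence, for every $\delta>0$,

$$\int_{O(k)}\int_{\|y\|\le1}E_n\big(P_{-u}(f\circ\sigma\circ\tau)\big)^2\,dy\,dS=O(n^{-2a+\delta}).$$

We multiply by $n^{2a-2\delta}$ and sum over $\mathcal N$, for $\delta=1,\frac12,\frac13,\dots$. Each sum is finite, so $P_{-u}(f\circ\sigma\circ\tau)$ has the asserted rate for almost every $\tau$ with $\|y\|\le1$.

By Fubini's theorem, one fixed $\tau$ has this property for almost every $\sigma$. The map $\sigma\mapsto\sigma\circ\tau$ preserves the product of Haar and Lebesgue measure. Thus $P_{-u}(f\circ\sigma)$ has the asserted rate for almost every $\sigma$, and (7) completes the proof. □

## 7 Discussion and conclusions

For normal data and polyhedral integrands satisfying (B2), the range of ANOVA orders in [13] can be extended from $d/2-1$ to $(3d+2)/5$, and for linear recourse from $d/2$ to $3d/5+1$. No sequence of lattice rules satisfying (B3), and no density satisfying (B1), permits a larger range for all such integrands. In the dimension $d=200$ of the experiments reported in [13], the limit for integrands with jumps is order $120$ rather than $99$. Theorem 3 reaches order $133$ almost surely if, for example, $n$ runs through the powers of two.

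These results are asymptotic for fixed $d$, and the constants depend on $d$. The individual integrands in Theorem 1 depend on the sequence of rules. The lower bounds do not conflict with the remainder term in [13, Theorem 2] or with good performance under low effective dimension, since the slowly converging terms may have small variance.

We have not shown that the order in Theorem 3 is optimal. It would also be of interest to know for which densities other than the normal one the lower bound of Proposition 1 is attained.
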